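\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{Short proofs for restless bandits: conditions for indexability
and the Whittle index by Gaussian elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A restless bandit is a Markov decision process with an active and a passive
action. Whittle's priority rule for scheduling such processes is defined when
they are indexable. Akbarzadeh and Mahajan gave two general sufficient
conditions for indexability, and an $\OO(K^3)$ bound on the cost of computing
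the Whittle indices of any indexable bandit with $K$ states. We give short,
self-contained proofs of both results under the original hypotheses. The
sufficient conditions follow from the dynamic program and the fact that the
value function has slope between $0$ and $1$ in the activation penalty. The
indices are found by one pass of Gaussian elimination on the dynamic program,
without evaluating any policy and without any assumption on ties. We also show
that the selection rule in the original algorithm needs a correction, and we
prove a corrected version.
\end{abstract}

\section{Introduction}

In a restless multi-armed bandit problem, a scheduler shares a limited resource
among several Markov processes, each of which may change state whether or not
it is served. If one process is served at a time and the others stand still, an
index rule is optimal~\cite{Git}. The general problem is
\textsc{pspace}-hard~\cite{PT}, and the standard heuristic for it is the index
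rule of Whittle~\cite{Whi}. To use this rule, one has to verify that each
process is \emph{indexable} and then compute its indices. See~\cite{NM23} for a
survey.

Ni\~no-Mora~\cite{NM01,NM07} solved both problems for bandits that satisfy
partial conservation laws, by means of an adaptive greedy algorithm. He gave a
cubic-time implementation based on simplex tableaux in~\cite{NM20}. Akbarzadeh
and Mahajan~\cite{AM} found two sufficient conditions for indexability that do
not involve the costs. Their proof uses a description of the passive set by
stopping times. They also proposed an $\OO(K^3)$ version of the adaptive greedy
algorithm for all indexable bandits, which compares neighbouring policies and
updates their values by the Sherman--Morrison formula. Gast, Gaujal and
Khun~\cite{GGK} refined that algorithm by following the advantage function along
a sequence of optimal policies. Their method also tests indexability, covers the
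average criterion, and has a subcubic variant. The definition of indexability
in~\cite{NM20,GGK} is narrower than that in~\cite{AM}: it requires that in each
state the two actions tie at exactly one value of the penalty.

This paper gives simpler proofs of the two main results of~\cite{AM}.
Theorem~\ref{thm:suff} is \cite[Theorem~1]{AM}.\footnote{Statements and numbering
from~\cite{AM,GGK} refer to the arXiv versions.} We observe that its hypotheses
are needed for only one pair of policies, after which both parts reduce to the
same one-step inequality. Theorem~\ref{thm:alg} is the $\OO(K^3)$ bound for all
bandits that are indexable in the sense of~\cite{AM}. We write the dynamic
program as $K$ linear identities and eliminate the states in decreasing order of
index. One induction then justifies both the choice of the next state and the
update of the data.

The rule for choosing the next state in \cite[Theorem~2]{AM} is not correct as
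stated, so our algorithm necessarily differs from the one given there.
Section~\ref{sec:greedy} contains a three-state counterexample and a corrected
statement. The proofs of the two theorems do not depend on that section.

\paragraph{Notation}
Functions on the state space are column vectors, and inequalities between them
hold pointwise. We write $\one$ for the vector of ones, $e_y$ for the unit
vector at $y$, and $[u]^+$ for $\max\{u,0\}$.

\section{Restless bandits: model and solution concept}

\subsection{Restless bandit process}

A restless bandit (RB) has a finite or countable state space $\X$, a passive
action $0$ and an active action $1$. Action $a$ has transition matrix $P(a)$ and
cost vector $c_a=c(\cdot,a)$. Fix a discount factor $\beta\in(0,1)$. For a
policy $g\colon\X\to\{0,1\}$, let $P^{(g)}_{xy}=P_{xy}(g(x))$ and
\[
 D^{(g)}(x)=(1-\beta)\,\mathbb{E}_x\sum_{t\ge0}\beta^t c(X_t,g(X_t)),
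 \qquad
 N^{(g)}(x)=(1-\beta)\,\mathbb{E}_x\sum_{t\ge0}\beta^t g(X_t),
\]
where $(X_t)$ is the chain with matrix $P^{(g)}$ started at $x$. When each
activation carries a penalty $\lambda\in\mathbb{R}$, the cost of $g$ is
$J^{(g)}_\lambda=D^{(g)}+\lambda N^{(g)}$. The value function
$V_\lambda=\inf_g J^{(g)}_\lambda$ satisfies the dynamic program~\cite{Put}
\begin{equation}\label{eq:dp}
 V_\lambda=\min\{H_\lambda(\cdot,0),H_\lambda(\cdot,1)\},
 \qquad
 H_\lambda(\cdot,a)=(1-\beta)(c_a+\lambda a\one)+\beta P(a)V_\lambda .
\end{equation}
For infinite $\X$ we take it as part of the model, as in~\cite{AM}, that these
quantities are well defined and finite and that \eqref{eq:dp} holds. This is
automatic for bounded costs. Since $0\le N^{(g)}\le1$ for every $g$,
\begin{equation}\label{eq:lip}
 0\le V_{\lambda''}(x)-V_{\lambda'}(x)\le\lambda''-\lambda'
 \qquad\text{for }\lambda'<\lambda'',\ x\in\X .
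\end{equation}

\subsection{Indexability and the Whittle index}

Let $\Delta_\lambda(x)=H_\lambda(x,1)-H_\lambda(x,0)$. Following~\cite{AM}, we
resolve ties in favour of the active action, so the \emph{passive set} is
$\Pi_\lambda=\{x:\Delta_\lambda(x)>0\}$.

\begin{definition}\label{def:index}
An RB is \emph{indexable} if $\Pi_{\lambda'}\subseteq\Pi_{\lambda''}$ whenever
$\lambda'<\lambda''$. The \emph{Whittle index} of a state $x$ is then
$w(x)=\inf\{\lambda:x\in\Pi_\lambda\}$.
\end{definition}

Whittle's rule serves the processes whose current states have the highest
indices. Each index depends on one process only, so we consider a single RB
throughout.

\section{Sufficient conditions for indexability}

\begin{theorem}[{\cite[Theorem~1]{AM}}]\label{thm:suff}
An RB is indexable if it satisfies either of the following conditions.
\begin{itemize}
\item[a.] For all policies $g,h$ with $N^{(g)}\ge N^{(h)}$ and all $x,z\in\X$,
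\[
 \sum_{y}\Bigl\{[\beta P_{zy}(1)-P_{xy}(1)]^+N^{(g)}(y)
 -[P_{xy}(1)-\beta P_{zy}(1)]^+N^{(h)}(y)\Bigr\}\le\frac{(1-\beta)^2}{\beta}.
\]
\item[b.] For all policies $g,h$ with $N^{(g)}\ge N^{(h)}$ and all $x\in\X$,
\[
 \sum_{y}\Bigl\{[P_{xy}(0)-P_{xy}(1)]^+N^{(g)}(y)
 -[P_{xy}(1)-P_{xy}(0)]^+N^{(h)}(y)\Bigr\}\le\frac{1-\beta}{\beta}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $g\equiv1$ and $h\equiv0$. Then $N^{(g)}\equiv1$ and $N^{(h)}\equiv0$, and
the two conditions give, respectively,
\begin{equation}\label{eq:simple}
 \sum_y[\beta P_{zy}(1)-P_{xy}(1)]^+\le\frac{(1-\beta)^2}{\beta},
 \qquad
 \sum_y[P_{xy}(0)-P_{xy}(1)]^+\le\frac{1-\beta}{\beta}.
\end{equation}
Fix $\lambda'<\lambda''$ and let
$U=(V_{\lambda''}-V_{\lambda'})/(\lambda''-\lambda')$, so that $0\le U\le1$
by~\eqref{eq:lip}. The corresponding difference quotients of
$H_\lambda(\cdot,0)$ and $H_\lambda(\cdot,1)$ are
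\[
 U_0=\beta P(0)U,\qquad U_1=(1-\beta)\one+\beta P(1)U .
\]
It is enough to show that $U_0\le U_1$, which says that
$\Delta_{\lambda'}\le\Delta_{\lambda''}$.

Under (b), the second inequality in \eqref{eq:simple} gives
\[
 U_0(x)-U_1(x)=\beta\sum_y\bigl(P_{xy}(0)-P_{xy}(1)\bigr)U(y)-(1-\beta)\le0 .
\]
Under (a), the first inequality in \eqref{eq:simple} gives, for all $x$ and $z$,
\[
 \beta U_1(z)-U_1(x)
 =\beta\sum_y\bigl(\beta P_{zy}(1)-P_{xy}(1)\bigr)U(y)-(1-\beta)^2\le0 .
\]
By \eqref{eq:dp} we have $U\le\max\{U_0,U_1\}$, so
$\sup U\le\max\{\beta\sup U,\sup U_1\}$. As $\beta<1$ and $U_1\ge0$, it follows
that $\sup U\le\sup U_1$. Hence
$U_0(x)\le\beta\sup U\le\beta\sup U_1\le U_1(x)$.
\end{proof}

\paragraph{Some remarks}
\begin{enumerate}
\item The inequalities \eqref{eq:simple} appear in \cite[Proposition~2]{AM} as
sufficient conditions for (a) and (b). They are in fact equivalent to (a) and
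(b), because the pair $g\equiv1$, $h\equiv0$ maximizes both left sides. The
first holds when all rows of $P(1)$ are equal (controlled restarts), and the
second holds when $\beta\le1/2$.

\item Comparing the slopes of the two action values is a standard way to prove
indexability; see, for example,~\cite{LZ}. For (b), our argument is that
of~\cite{AM}, with \eqref{eq:lip} in place of their bounds in terms of optimal
policies. The main saving is in (a), where the inequality $\sup U\le\sup U_1$
replaces the stopping-time characterizations of the passive set and the
estimates built on them \cite[Proposition~1, Appendices~A and~B.1]{AM}. It also
gives a stronger conclusion under (a): $\Delta_\lambda(x)$ is non-decreasing
in~$\lambda$.
\end{enumerate}

\section{An elimination algorithm to compute the Whittle index}

From now on $\X$ is finite, with $K$ elements. The matrix $I-\beta P$ has the
inverse $\sum_{t\ge0}\beta^tP^t$ whenever $P$ is stochastic.

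\subsection{Preliminary results}

Let $G=(I-\beta P(1))(I-\beta P(0))^{-1}$, and write the slacks of the two
actions in \eqref{eq:dp} as
\[
 r_\lambda=\frac{H_\lambda(\cdot,0)-V_\lambda}{1-\beta}
          =\frac{[-\Delta_\lambda]^+}{1-\beta},
 \qquad
 s_\lambda=\frac{H_\lambda(\cdot,1)-V_\lambda}{1-\beta}
          =\frac{[\Delta_\lambda]^+}{1-\beta}.
\]
The first two parts of the next lemma are known from the reduction of discounted
games to linear complementarity problems~\cite{JS,HI}. We include their proofs.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{itemize}
\item[a.] $s_\lambda=c_1-Gc_0+\lambda\one+Gr_\lambda$ for every $\lambda$.
\item[b.] Every principal minor of $G$ is non-zero.
\item[c.] If the RB is indexable, then each $w(x)$ is finite, and
\[
 s_\lambda(x)=0\ \text{ for }\lambda\le w(x),\qquad
 s_\lambda(x)>0\ \text{ for }\lambda>w(x),\qquad
 r_\lambda(x)=0\ \text{ for }\lambda\ge w(x).
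\]
\end{itemize}
\end{lemma}

\begin{proof}
a. With $v=V_\lambda/(1-\beta)$, we have $r_\lambda=c_0-(I-\beta P(0))v$ and
$s_\lambda=c_1+\lambda\one-(I-\beta P(1))v$. Solve the first equation for $v$
and substitute in the second.

b. Let $g$ be the indicator of $S\subseteq\X$. The invertible matrix
$(I-\beta P^{(g)})(I-\beta P(0))^{-1}$ agrees with $G$ on the rows in $S$ and
with $I$ on the other rows. Its determinant is therefore the principal minor of
$G$ on~$S$.

c. Since $\min_g\lambda N^{(g)}(x)=\min\{\lambda,0\}$, we have
$|V_\lambda(x)-\min\{\lambda,0\}|\le\max|c|$ for all $x$. So
$\Delta_\lambda(x)-(1-\beta)\lambda$ is bounded in $\lambda$, and $w(x)$ is
finite. By \eqref{eq:lip}, $\Delta_\lambda(x)$ is continuous in $\lambda$. By
indexability, it is positive for $\lambda>w(x)$ and non-positive for
$\lambda<w(x)$. Hence it vanishes at $w(x)$.
\end{proof}

\subsection{The algorithm and its correctness}

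Algorithm~\ref{alg:elim} applies Gaussian elimination to the identity in
Lemma~\ref{lem:basic}a. A ratio test determines the order of the pivots.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{an indexable RB $(\X,P(0),P(1),c_0,c_1)$ and a discount factor $\beta$}
Set $M=G$, $q=c_1-Gc_0$, $m=\one$ and $\R=\X$\;
\While{$\R\ne\emptyset$}{
 Let $\theta=\max\{-q_x/m_x: x\in\R,\ m_x>0\}$, and let $\Gamma$ be the set of
 maximizers\;
 \ForEach{$y\in\Gamma$, one after another}{
  Report $\theta$ as the index of $y$, and remove $y$ from $\R$\;
  \ForEach{$x\in\R$}{
   $(q_x,m_x,M_{x\cdot})\leftarrow(q_x,m_x,M_{x\cdot})
    -\dfrac{M_{xy}}{M_{yy}}\,(q_y,m_y,M_{y\cdot})$\;
  }
 }
}
\caption{Whittle indices by elimination}\label{alg:elim}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For every indexable RB with $K$ states, Algorithm~\ref{alg:elim} computes all
the Whittle indices exactly, in $\OO(K^3)$ arithmetic operations and
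comparisons.
\end{theorem}

\begin{proof}
As in any Gaussian elimination with diagonal pivots, the product of the first
$j$ pivots $M_{yy}$ is the principal minor of $G$ on the first $j$ states
removed. By Lemma~\ref{lem:basic}b, no pivot is zero.

At the start of a round of the while loop, let $t$ be the previous value of
$\theta$, with $t=\infty$ in the first round. We show by induction that
$\R=\{x:w(x)<t\}$ and
\begin{equation}\label{eq:inv}
 s_\lambda(x)=q_x+\lambda m_x+\sum_{z\in\R}M_{xz}\,r_\lambda(z)
 \qquad\text{for all }x\in\R\text{ and }\lambda<t .
\end{equation}
In the first round this is Lemma~\ref{lem:basic}a and the finiteness of $w$.

Assume the claim at the start of a round, and let $w^*=\max_{x\in\R}w(x)<t$. For
$w^*\le\lambda<t$, Lemma~\ref{lem:basic}c shows that $r_\lambda$ vanishes on
$\R$, so \eqref{eq:inv} reads
\[
 s_\lambda(x)=q_x+\lambda m_x .
\]
If $w(x)=w^*$, this line is zero at $w^*$ and positive just to its right, so
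$m_x>0$ and $-q_x/m_x=w^*$. If $w(x)<w^*$, the line is positive at $w^*$, so
either $m_x\le0$ or $-q_x/m_x<w^*$. Therefore $\theta=w^*$ and
$\Gamma=\{x:w(x)=w^*\}$, and the indices reported in this round are correct.

Now let $\lambda<\theta$. For each $y\in\Gamma$, the left side of equation $y$
in \eqref{eq:inv} is zero, by Lemma~\ref{lem:basic}c. Subtracting
$M_{xy}/M_{yy}$ times this equation from equation $x$ thus removes the term in
$r_\lambda(y)$ and leaves the left side $s_\lambda(x)$ unchanged. This is the
update made by the algorithm. Once it has been made for all $y\in\Gamma$, the
claim holds with $t=\theta$.

Finally, forming $G$ takes $\OO(K^3)$ operations. There are at most $K$ ratio
tests, each of cost $\OO(K)$, and $K$ removals, each of cost $\OO(K^2)$.
\end{proof}

\paragraph{Some remarks}
\begin{enumerate}
\item Pivoting is a familiar tool here, and we claim no gain in running time. If
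only the columns in $\R$ are updated, the loop costs $\frac23K^3+\OO(K^2)$
operations, like the fast-pivoting algorithm of~\cite{NM20}, to which it is
closely related. That paper also describes a top-down order of computation.
Removing the state of largest index is the idea behind the treatments of the
Gittins index in~\cite{Tsi,Son}. For monotone solution paths and pivoting in
parametric complementarity problems, see~\cite{Cot,PC}.

\item What is simplified is the proof. The closest argument we know is that
of~\cite{GGK}, which also yields the further results mentioned in the
introduction. It characterizes indexability by a chain of optimal policies
\cite[Lemma~1]{GGK}, gives a test for optimality and analyses a change of action
at an indifferent state \cite[Lemma~2]{GGK}, and shows by induction that the
policies constructed are optimal \cite[Theorem~1]{GGK}. The cubic bound then
needs a separate derivation of rank-one updates \cite[Section~4]{GGK}. In the
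proof above, \eqref{eq:inv} is an identity for the true slacks, valid for all
penalties below $t$. There is no candidate solution to verify, and the update is
the subtraction of one equation from another.

\item The decreasing order is what allows arbitrary ties. Under
Definition~\ref{def:index}, $w(x)$ is the largest zero of
$\lambda\mapsto\Delta_\lambda(x)$, but it need not be the only one. The first
zero met from above is always the index, whereas the first zero met from below
may not be.
\end{enumerate}

\subsection{Discussion on the adaptive greedy rule}\label{sec:greedy}

Let $\lambda_1<\dots<\lambda_n$ be the distinct indices of an indexable RB, and
put $\lambda_0=-\infty$ and $\lambda_{n+1}=\infty$. For $0\le d\le n$, let $h_d$
be the policy that is passive exactly on $\mathcal{P}_d=\{x:w(x)\le\lambda_d\}$,
and let $h_{d,y}$ be $h_d$ with the action at $y$ reversed. Whenever the
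denominator is non-zero, set
\[
 \mu_{d,y}(x)=\frac{D^{(h_{d,y})}(x)-D^{(h_d)}(x)}
                   {N^{(h_d)}(x)-N^{(h_{d,y})}(x)} .
\]
It is asserted in \cite[Theorem~2]{AM} that, for $y\notin\mathcal{P}_d$, every
such ratio is at least $\lambda_{d+1}$, with equality exactly when
$w(y)=\lambda_{d+1}$. Accordingly, \cite[Algorithm~1]{AM} takes the smallest
ratio as the next index.

For a counterexample, let $\X=\{1,2,3\}$ and $\beta=2/3$. States $1$ and $3$ are
absorbing under both actions. From state $2$, the active action leads to $1$ and
the passive action leads to $3$. The costs are $c_1=(0,0,0)$ and $c_0=(0,k,1)$,
where $k\ge0$. Then $3\Delta_\lambda(1)=\lambda$,
$3\Delta_\lambda(3)=\lambda-1$, and
\[
 3\Delta_\lambda(2)=\lambda-k+2\bigl(\min\{\lambda,0\}-\min\{\lambda,1\}\bigr)
 =\begin{cases}
 \lambda-k, & \lambda\le0,\\
 -\lambda-k, & 0\le\lambda\le1,\\
 \lambda-k-2, & \lambda\ge1 .
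 \end{cases}
\]
So the RB is indexable, with $w=(0,\,k+2,\,1)$.
\begin{itemize}
\item Let $k=1$. At state $2$, the pair $(D,N)$ equals $(0,\frac13)$ under $h_1$
and $(\frac13,\frac23)$ under $h_{1,2}$. Thus $\mu_{1,2}(2)=-1<\lambda_2=1$, and
\cite[Algorithm~1]{AM} reports $-1$ in place of $w(2)=3$. The cause is the
negative denominator. (The rule in~\cite{GGK} discards this ratio, because it
lies below the previous index.)
\item Let $k=0$. At state $2$, the pair $(D,N)$ equals $(0,1)$ under $h_0$ and
$(0,\frac23)$ under $h_{0,2}$. Thus $\mu_{0,2}(2)=0=\lambda_1$, although
$w(2)=2$. Here the denominator is positive, and the cause is the extra zero of
$\Delta_\lambda(2)$. This RB is not indexable in the sense of~\cite{NM20,GGK}.
\end{itemize}
In both cases Algorithm~\ref{alg:elim} starts from
\[
 M=\begin{pmatrix}1&0&0\\-2&1&2\\0&0&1\end{pmatrix},
 \qquad q=-(0,\,k+2,\,1),\qquad m=(1,1,1),
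\]
and removes the states $2,3,1$ with the correct indices $k+2,\,1,\,0$.

These are the only two obstructions. Let $\Lambda^+_{d,y}$ be the set of states
$x$ at which, of the two policies $h_d$ and $h_{d,y}$, the one that is active at
$y$ has the strictly larger value of $N^{(\cdot)}(x)$.

\begin{proposition}\label{prop:ratio}
Consider an indexable RB and $0\le d\le n$.
\begin{itemize}
\item[a.] Let $y\in\mathcal{P}_d$. If $w(y)=\lambda_d$, then
$y\in\Lambda^+_{d,y}$. Every $x\in\Lambda^+_{d,y}$ satisfies
$\mu_{d,y}(x)\le\lambda_d$, with equality exactly when $w(y)=\lambda_d$.
\item[b.] Let $y\notin\mathcal{P}_d$, and suppose that $w(y)$ is the only zero
of $\lambda\mapsto\Delta_\lambda(y)$. If $w(y)=\lambda_{d+1}$, then
$y\in\Lambda^+_{d,y}$. Every $x\in\Lambda^+_{d,y}$ satisfies
$\mu_{d,y}(x)\ge\lambda_{d+1}$, with equality exactly when $w(y)=\lambda_{d+1}$.
\end{itemize}
\end{proposition}

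The proof is in Appendix~\ref{app:ratio}. Part (b) is the corrected form of
\cite[Theorem~2]{AM}. Part (a) is its top-down counterpart, which holds for
every indexable RB.

\section{Conclusion}

Both main results of~\cite{AM} can be obtained directly from the dynamic
program. Taking difference quotients in the penalty gives the two sufficient
conditions for indexability, on finite and countable state spaces. Eliminating
the value function, and then the states in decreasing order of index, gives all
the Whittle indices of a finite indexable bandit in $\OO(K^3)$ operations. This
includes bandits in which several states share an index, or in which a state is
indifferent at several penalties.

\appendix
\section{Proof of Proposition~\ref{prop:ratio}}\label{app:ratio}

Consider the line
$\ell_x(\lambda)=J^{(h_{d,y})}_\lambda(x)-J^{(h_d)}_\lambda(x)$. Its slope is
$N^{(h_{d,y})}(x)-N^{(h_d)}(x)$, and when the slope is non-zero its root is
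$\mu_{d,y}(x)$. For real $\lambda\in[\lambda_d,\lambda_{d+1}]$,
Lemma~\ref{lem:basic}c shows that $h_d$ attains the minimum in \eqref{eq:dp} at
every state. Hence $J^{(h_d)}_\lambda=V_\lambda$, and
\[
 (I-\beta P^{(h_{d,y})})\bigl(J^{(h_{d,y})}_\lambda-V_\lambda\bigr)
 =H_\lambda(\cdot,h_{d,y}(\cdot))-V_\lambda=|\Delta_\lambda(y)|\,e_y .
\]
On this interval, therefore,
\[
 \ell_x(\lambda)=\phi(x)\,|\Delta_\lambda(y)|,
 \qquad\text{where }\phi=(I-\beta P^{(h_{d,y})})^{-1}e_y\ge e_y .
\]

a. Here $x\in\Lambda^+_{d,y}$ means that $\ell_x$ has positive slope, which
forces $\phi(x)>0$. Since $\ell_x(\lambda_d)\ge0$, the root is at most
$\lambda_d$. It equals $\lambda_d$ exactly when $\Delta_{\lambda_d}(y)=0$, that
is, when $w(y)=\lambda_d$. If $w(y)=\lambda_d$, then $\ell_y$ is zero at
$\lambda_d$ and positive just to its right, so $y\in\Lambda^+_{d,y}$.

b. Here $x\in\Lambda^+_{d,y}$ means that $\ell_x$ has negative slope, and again
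$\phi(x)>0$. Since $\ell_x(\lambda_{d+1})\ge0$, the root is at least
$\lambda_{d+1}$. It equals $\lambda_{d+1}$ exactly when
$\Delta_{\lambda_{d+1}}(y)=0$, which by hypothesis means $w(y)=\lambda_{d+1}$.
If $w(y)=\lambda_{d+1}$, the same hypothesis makes $\ell_y$ zero at
$\lambda_{d+1}$ and positive just to its left, so $y\in\Lambda^+_{d,y}$. \qed

\end{document}
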